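# OPTIMAL ORACLE-COMPLEXITY OF NEWTON-TYPE METHODS BETWEEN CONVEX MINIMIZATION AND MONOTONE INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal complexity exponent of Newton-type methods is $2/7$ for convex minimization and $2/5$ for monotone inclusions. This paper determines the complexity of the problems in between, in terms of the variation of the skew-symmetric part of the Jacobian. Consider $0\in F(x)+H(x)$ in a Euclidean space, with $F$ monotone, $H$ maximal monotone, and a solution within distance $D$ of the initial point. If $F'$ is $L$-Lipschitz and its skew-symmetric part is $\ell$-Lipschitz, $\ell\le L$, then
$$\Theta\big((LD^2/\rho)^{2/7}(1+\ell D^2/\rho)^{4/35}\big)$$
evaluations of $F$ and $F'$ are necessary and sufficient to reach a small residual $\rho$. We prove such a formula for every Hölder order of smoothness and every concave modulus of continuity of the skew-symmetric part. One method attains it without knowing the modulus. When $F$ is only Lipschitz and continuously differentiable, the bounds match up to a logarithm, and a Lipschitz skew-symmetric part lowers the optimal exponent from $1$ to $7/10$. Only evaluations of $F$ and its derivatives are counted, and the lower bounds hold in sufficiently high dimension.

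**Key words.** complexity, monotone inclusion, Newton methods, extragradient, acceleration, lower bounds

**AMS subject classifications.** 90C60, 90C25, 90C33, 47H05, 65K10

## 1. Introduction.

Convex programs, convex-concave games and many equilibrium models lead to the inclusion
$$0\in T(x):=F(x)+H(x), \tag{1}$$
where $F$ is smooth and monotone and $H$ is maximal monotone. Given $\rho>0$, we seek a pair $(x,v)$ with
$$v\in T(x),\qquad \|v\|\le\rho. \tag{2}$$

Monteiro and Svaiter [14] analyzed a Newton proximal extragradient (NPE) method for (1) when $F'$ is Lipschitz. They obtained the complexity exponent $1$ for the iterates and $2/3$ for their averages. They also observed that the accelerated Newton methods of convex optimization do not apply to (1).

Both problem classes are now well understood. For convex minimization, the accelerated NPE method [15] and its refinements [7, 12] have the exponent $2/7$, which is optimal [3]. For monotone problems, the NPE method was extended to higher orders in [1, 6]. The optimal exponent was recently shown to be $2/5$, and $2/(3p-1)$ for methods of order $p$ [11, 19, 20].

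What separates the two classes is the skew-symmetric part
$$W(x):=\tfrac12\big(F'(x)-F'(x)^*\big),$$
which vanishes when $F$ is a gradient. For a saddle function, $W$ consists of the mixed second derivatives, so it describes the interaction between the players. The results just cited do not distinguish a weak or nearly linear interaction from an arbitrary one.

The purpose of this paper is to determine the cost of $W$. Suppose that $F$ has smoothness of real order $s\ge1$ with constant $L$, where $s=1$ means that $F$ is Lipschitz and $s=2$ means that $F'$ is Lipschitz. Suppose also that $W$ has modulus of continuity $\omega$ and that a solution lies within distance $D$ of the initial point. The precise assumptions are (C.1)–(C.3) in section 3. Define
$$Q:=\frac{LD^s}{\rho},\qquad \kappa:=\min\{k\in\mathbb N: D\,\omega(Dk^{-3/2})\le k\rho\},\qquad K_*:=\min\{\kappa,\,Q^{2/(3s-1)}\}. \tag{3}$$
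Theorems 3.4 and 4.4 show that, for large $Q$ and in high dimension, the worst-case number of oracle calls needed to achieve (2) is
$$\Theta\big((K_*Q)^{2/(3s+1)}\big). \tag{4}$$
The constants depend only on $s$. For $s=1$ the upper bound has an additional logarithm. The method uses $s$, $L$, $D$ and $\rho$, but not $\omega$. Computations with $H$ and with Taylor polynomials of $F$ are not counted.

| Assumptions | Optimal complexity | Without a condition on $W$ |
|---|---|---|
| $s=2$, $W$ constant | $Q^{2/7}$ | $Q^{2/5}$ |
| $s=2$, $\omega(t)=\ell t$, $\ell\le L$ | $Q^{2/7}(1+\ell D^2/\rho)^{4/35}$ | $Q^{2/5}$ |
| $1<s<2$, $\omega(t)=\ell t$, $\ell>0$, $\rho\to0$ | $\rho^{-14/(15s+5)}$ | $\rho^{-2/(3s-1)}$ |
| $s=1$, $\omega(t)=\ell t$, $\ell>0$, $\rho\to0$ | $\rho^{-7/10}$, up to a logarithm | $\rho^{-1}$ |

Two features of (4) deserve mention. First, only the variation of $W$ matters, and its size does not. Second, the two sources of difficulty multiply. For $s=2$ one might expect the sum $Q^{2/7}+\kappa$ of a convex cost and a monotone cost. The lower bound rules this out whenever $1\ll\kappa\ll Q^{2/5}$.

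There is related work on methods that use only values of $F$. Additive bounds are obtained in [9, 13] when $F$ is given as the sum of a convex gradient and a monotone map. We assume neither access to such a splitting nor its existence with good constants. Local acceleration for nearly symmetric Jacobians is studied in [4]. The closest result in form is the upper bound of Wang and Li [18] for saddle problems, which contains the geometric mean of the overall and the coupling Lipschitz constants.

Our method has two main levels. The outer level is the anchored scheme of Jiang and Yoon [11], which we use to reduce (1) to $O(K_*)$ problems on small balls. On each ball we freeze $W$ and move it into the set-valued part. We then accelerate as in convex optimization, with a line integral from the unknown solution in place of the objective function. The lower bound uses a new operator, in which long convex chains are joined by a slowly varying nonsymmetric term that is not itself monotone.

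Section 2 develops the inner method. Section 3 presents the complete method and proves the upper bound. Section 4 proves the lower bound.

**Notation.** $\mathbb E$ is a finite-dimensional Euclidean space and $\mathbb N=\{1,2,\dots\}$. For a closed convex set $C$, $P_C$ is the projection onto $C$ and $N_C$ is its normal cone operator. The closed ball with center $c$ and radius $r$ is $\mathbb B(c,r)$. Multilinear maps carry the operator norm. The number $s\ge1$ is fixed, and constants in $O(\cdot)$ depend only on $s$.

## 2. An accelerated large-step method for nearly potential operators.

This section treats strongly monotone inclusions whose smooth part has a nearly symmetric Jacobian. The first subsection contains two basic lemmas, and the second describes and analyzes the method.

### 2.1. Model problems and line integrals.

We use two standard facts [5, 16]. The closure of the domain of a maximal monotone operator is convex. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.

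**Lemma 2.1.** *Let $B$ be maximal monotone and $C:=\operatorname{cl}\operatorname{Dom}B$.*

(a) *If $\Psi:\mathbb E\to\mathbb E$ is continuous, $z\in C$ and $\sigma>0$, then there exist $y\in\mathbb B(z,\sigma)$, $b\in B(y)$ and $\nu\ge0$ such that*
$$\Psi(y)+b+\nu(y-z)=0,\qquad \nu(\sigma-\|y-z\|)=0. \tag{5}$$

(b) *If $G$ is continuous and strongly monotone with modulus $1$ on $C$, then $G+B$ has a unique zero.*

*Proof.* The operator $B':=B+N_{\mathbb B(z,\sigma)}$ is maximal monotone. Hence $y\mapsto(I+B')^{-1}(y-\Psi(y))$ maps $\mathbb B(z,\sigma)$ continuously into itself. It has a fixed point by Brouwer's theorem, and this gives (a).

For (b), take $b_0\in B(z)$ for some $z$, and apply (a) with $\Psi=G\circ P_C$ and $\sigma>\|G(z)+b_0\|$. Strong monotonicity gives $(1+\nu)\|y-z\|\le\|G(z)+b_0\|$, so $\nu=0$. Uniqueness follows from strong monotonicity. ∎

We call (5) the *model problem* with data $(\Psi,B,z,\sigma)$. In the methods below, $\Psi$ is always a known polynomial, and it is affine when $s\le2$.

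**Lemma 2.2.** *Let $G$ be monotone on a convex set $C$ and continuously differentiable near $C$, with $\|G'-G'^*\|\le2\delta$ on $C$. Define*
$$\varphi(y,x):=\int_0^1\langle G(x+\tau(y-x)),y-x\rangle\,d\tau .$$
*Then, for $u,x,y\in C$ and $\beta\in[0,1]$,*

(a) $\varphi(y,x)\le\langle G(y),y-x\rangle$;

(b) $\varphi(x+\beta(y-x),x)\le\beta\varphi(y,x)$;

(c) $|\varphi(y,u)-\varphi(x,u)-\varphi(y,x)|\le\delta\|x-u\|\,\|y-x\|$.

*Proof.* The integrand is nondecreasing in $\tau$, which gives (a) and (b). The expression in (c) is the circulation of $G$ around the triangle with vertices $u,x,y$. By Green's formula it equals, up to sign, the integral of $\langle(G'-G'^*)(x-u),y-x\rangle$ over a parameter triangle of area $1/2$. ∎

### 2.2. The accelerated large-step method.

We consider the inclusion $0\in G(x)+B(x)$ under the following conditions:

(A.1) $B$ is maximal monotone, and $C:=\operatorname{cl}\operatorname{Dom}B$.

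(A.2) $G$ is continuously differentiable near $C$ and strongly monotone with modulus $1$ on $C$. An evaluation at $x\in C$ returns $G(x)$ and a continuous map $G_x:\mathbb E\to\mathbb E$ such that, for a given $M>0$,
$$\|G(y)-G_x(y)\|\le M\|y-x\|^s\qquad\forall y\in C.$$

(A.3) $\|G'-G'^*\|\le2\delta$ on $C$, where $\delta:=1/128$.

We write $u$ for the zero of $G+B$. The following method halves a known bound on the distance to $u$.

**Halving Method:**

(0) Let $c\in C$ and $R>0$ be given. Set $B_R:=B+N_{\mathbb B(c,R)}$, $C_R:=\operatorname{cl}\operatorname{Dom}B_R$, $x=z=c$, $A=0$, and
$$N:=\max\{1,(MR^{s-1})^{2/(3s+1)}\},\qquad \sigma:=R/\sqrt N,\qquad \eta:=1/(2M\sigma^{s-1}).$$

(1) If $A=8$, output $x$ and **stop**. Otherwise let $\hat a>0$ solve $\hat a^{s+1}=\eta(A+\hat a)^s$, and set
$$a:=\min\{\hat a,8-A\},\qquad t:=a/(A+a),\qquad \tilde x:=(1-t)x+tz.$$

(2) Find a solution $(y,b,\nu)$ of the model problem with data $(\Psi,B_R,z,\sigma)$, where
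$$\Psi(y):=G_{\tilde x}((1-t)x+ty)+(y-z)/a.$$
Set $\gamma:=1/(1+a\nu)$, $\alpha:=\gamma a$ and $\bar x:=(1-t)x+ty$.

(3) Replace $(A,x,z)$ by
$$A^+:=A+\alpha,\qquad x^+:=(Ax+\alpha y)/A^+,\qquad z^+:=P_{C_R}\big(z-\alpha(G(\bar x)+b)\big),$$
and go to step 1.

**end**

We make three remarks. First, all iterates lie in $C_R$, and each iteration uses two evaluations. Second, $G$ is evaluated at an averaged point and $B$ at an unaveraged one, as in [9, 10]. The update of $z$ is the extragradient step of [14, 17]. Third, either $\gamma=1$ or the large-step condition $\|y-z\|=\sigma$ holds. Damping a large step, instead of searching for a new stepsize, is an idea of [7].

**Proposition 2.3.** *Assume* (A.1)–(A.3) *and $\|c-u\|\le R$. Then the halving method stops after $O(N)$ iterations, and its output satisfies $\|x-u\|\le R/2$.*

*Proof.* Note that $-G(u)\in B_R(u)$. Consider one iteration and put $w:=G(\bar x)+b$. Step 2 gives $\alpha w+y-z=\alpha(G(\bar x)-G_{\tilde x}(\bar x))$. Since $\bar x-\tilde x=t(y-z)$ and $at^s\le\eta$,
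$$\|\alpha w+y-z\|\le aMt^s\sigma^{s-1}\|y-z\|\le\tfrac12\|y-z\|.$$
We also have the identity
$$\|z-\alpha w-u\|^2=\|z-u\|^2-2\alpha\langle w,y-u\rangle+\|\alpha w+y-z\|^2-\|y-z\|^2.$$
As $B_R$ is monotone and $u\in C_R$, it follows that
$$\alpha\langle G(\bar x)-G(u),y-u\rangle\le\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2-\tfrac38\|y-z\|^2. \tag{6}$$

Let $\varphi$ be the function of Lemma 2.2 for the map $G-G(u)$, and put $\epsilon:=\alpha\delta\|x-u\|\,\|y-x\|$. Then $\epsilon\le4\alpha\delta R^2$. We have $A^+(x^+-x)=\alpha(y-x)$, and $x^+=x+\beta(\bar x-x)$ with $\beta=\gamma(A+a)/A^+\le1$. Parts (c) and (b) of Lemma 2.2 give
$$A^+[\varphi(x^+,u)-\varphi(x,u)]\le A^+\varphi(x^+,x)+\epsilon\le\gamma(A+a)\varphi(\bar x,x)+\epsilon,$$
and part (c) also gives
$$\alpha\varphi(x,u)\le\alpha\varphi(\bar x,u)-\alpha\varphi(\bar x,x)+\epsilon .$$
Add these inequalities, and use part (a) together with $A(\bar x-x)+a(\bar x-u)=a(y-u)$. This yields
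$$\begin{aligned}A^+\varphi(x^+,u)-A\varphi(x,u)&\le\gamma A\varphi(\bar x,x)+\gamma a\varphi(\bar x,u)+2\epsilon\\&\le\alpha\langle G(\bar x)-G(u),y-u\rangle+8\alpha\delta R^2 .\end{aligned}$$
Combine this with (6) and sum over the iterations. Since $A\le8$, at every stage
$$A\varphi(x,u)+\tfrac38\sum\|y-z\|^2\le\tfrac12R^2+64\delta R^2=R^2. \tag{7}$$
Strong monotonicity gives $\varphi(x,u)\ge\|x-u\|^2/2$. Hence $\|x-u\|\le R/2$ when $A=8$.

By (7), at most $8N/3$ iterations have $\gamma<1$. At most one has $\gamma=1$ and $a<\hat a$, since such an iteration makes $A=8$. In every other iteration, concavity gives
$$(A+a)^{1/(s+1)}-A^{1/(s+1)}\ge\frac{a(A+a)^{-s/(s+1)}}{s+1}=\frac{\eta^{1/(s+1)}}{s+1}.$$
Since $8/\eta=16M\sigma^{s-1}\le16N^{s+1}$, there are at most $4(s+1)N$ of these. ∎

The next procedure converts a small distance into a small residual.

**Residual Procedure:**

(0) Let $c\in C$ and $r>0$ be given, and set $R=r$.

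(1) While $9M(3R)^s>r$, replace $c$ by the output of the halving method with input $(c,R)$, and replace $R$ by $R/2$.

(2) Set $\mu:=2M(3R)^{s-1}$. Find a solution $(y,b,\nu)$ of the model problem with data $(G_c+\mu(\cdot-c),B,c,3R)$. Output $y$ and $e:=G(y)+b$.

**end**

To state its cost, define
$$\Phi(\theta):=\begin{cases}(1+\theta)^{2/(3s+1)},&s>1,\\(1+\theta)^{1/2}\log(2+\theta),&s=1.\end{cases}$$

**Theorem 2.4.** *Assume* (A.1), (A.2) *and $\|c-u\|\le r$, and let $\theta:=Mr^{s-1}$. Suppose that* (A.3) *holds or that $\theta\le3^{-s-2}$. Then the residual procedure uses $O(\Phi(\theta))$ evaluations, and its output satisfies $e\in(G+B)(y)$ and $\|e\|\le r/3$.*

*Proof.* If $\theta\le3^{-s-2}$, step 1 does nothing. Otherwise it performs $O(\log(2+\theta))$ halvings. By Proposition 2.3 they preserve the bound $\|c-u\|\le R$, and the one with $R=2^{-j}r$ costs
$$O\big(1+(2^{-j(s-1)}\theta)^{2/(3s+1)}\big)$$
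evaluations. Summing over $j$ gives the stated cost.

In step 2, let $E:=G(y)-G_c(y)$. Then $\|E\|\le\mu\|y-c\|/2$ and $e=E-(\mu+\nu)(y-c)$. By monotonicity,
$$(\mu+\nu)\langle y-c,y-u\rangle\le\langle E,y-u\rangle .$$
If $\nu>0$, then $\|y-c\|=3R$. The left side is then at least $6(\mu+\nu)R^2$ and the right side is at most $6\mu R^2$, which is impossible. So $\nu=0$, and $\|e\|\le\frac92\mu R=3M(3R)^s\le r/3$. ∎

## 3. An accelerated NPE method for monotone inclusions.

We now return to (1). Let $m:=\lceil s\rceil-1$, let $x_0\in\mathbb E$ and $L,D>0$ be given, and assume the following:

(C.1) $H$ is maximal monotone, and $T$ has a zero $x^*$ with $\|x^*-x_0\|\le D$.

(C.2) $F$ is monotone on $\Omega:=\operatorname{cl}\operatorname{Dom}H$ and of class $C^{\max\{1,m\}}$ near $\Omega$, and
$$\|F^{(m)}(x)-F^{(m)}(y)\|\le L\|x-y\|^{s-m}\qquad\forall x,y\in\Omega.$$

(C.3) $\|W(x)-W(y)\|\le\omega(\|x-y\|)$ for all distinct $x,y\in\Omega$, where $\omega:(0,\infty)\to[0,\infty)$ is nondecreasing and $\omega(t)/t$ is nonincreasing.

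Every nonnegative concave $\omega$ is admissible, including a constant one. We also allow $\omega\equiv\infty$, in which case $\kappa=\infty$.

An *oracle call* at $x\in\Omega$ returns $F(x)$ and its derivatives up to order $\max\{1,m\}$. If $F_x$ is the Taylor polynomial of degree $m$ at $x$, then (C.2) gives $\|F(y)-F_x(y)\|\le L\|y-x\|^s$ on $\Omega$.

### 3.1. The proximal subproblem.

Given $a>0$ and $\bar c\in\mathbb E$, let
$$S(x):=aT(x)+x-\bar c,$$
and let $\hat x$ be the zero of $S$, which exists by Lemma 2.1(b). We approach $\hat x$ through a sequence of balls, freezing $W$ on each.

**Ball Search Procedure:**

(0) Let a prediction $\tilde x\in\mathbb E$ and a radius $r>0$ be given, and set $c=P_\Omega(\tilde x)$.

(1) Apply the residual procedure, with input $(c,r)$ and $M=aL$, to
$$G(x):=aF(x)-aW(c)x+x-\bar c,\qquad B:=aH+aW(c)+N_{\mathbb B(c,r)}.$$
The model $G_x$ is obtained by replacing $F$ with $F_x$. Let $(y,e)$ be the output.

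(2) If $e\in S(y)$, output $(y,e)$ and **stop**. Otherwise set $c=y$ and go to step 1.

**end**

**Lemma 3.1.** *Let $\theta:=aLr^{s-1}$, and suppose that $a\omega(r)\le1/128$ or $\theta\le3^{-s-2}$. Then the ball search procedure stops with $\|e\|\le r/3$ after at most $2+\|\tilde x-\hat x\|^2/r^2$ iterations. Each iteration uses $O(\Phi(\theta))$ oracle calls.*

*Proof.* The skew-symmetric part of $G'(x)$ is $a(W(x)-W(c))$, and the zero of $G+B$ lies in $\mathbb B(c,r)$. So Theorem 2.4 applies and gives $\|e\|\le r/3$ at the stated cost.

Suppose that an iteration does not stop. Since $G+B=S+N_{\mathbb B(c,r)}$, we then have $\|y-c\|=r$ and $e-\nu(y-c)\in S(y)$ for some $\nu>0$. Strong monotonicity gives
$$\|y-\hat x\|^2+\nu\langle y-c,y-\hat x\rangle\le\tfrac r3\|y-\hat x\|.$$
If $\|y-\hat x\|>r/3$, the inner product is negative. Therefore
$$\|y-\hat x\|\le r/3\qquad\text{or}\qquad\|y-\hat x\|^2\le\|c-\hat x\|^2-r^2 .$$
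Neither alternative is possible when $\|c-\hat x\|\le r/3$. Hence the iteration after the first alternative is the last one. Before that, the second alternative occurs at most $\|P_\Omega(\tilde x)-\hat x\|^2/r^2\le\|\tilde x-\hat x\|^2/r^2$ times. ∎

### 3.2. The complete method.

The outer iteration is the anchored scheme of [11], used here with prescribed stepsizes and absolute errors.

**Accelerated NPE Method with parameter $K\in\mathbb N$:**

(0) Set $\lambda:=3(s+1)D/(K\rho)$, $A_0=0$, $v_0=0$ and $k=1$.

(1) Set
$$a_k:=\lambda(k/K)^s,\qquad A_k:=A_{k-1}+a_k,\qquad t_k:=a_k/A_k,\qquad r_k:=D/(k\sqrt K),$$
$$c_k:=t_kx_0+(1-t_k)x_{k-1},\qquad \tilde x_k:=c_k-t_kA_{k-1}v_{k-1}.$$

(2) Apply the ball search procedure with $(a,\bar c,\tilde x,r)=(a_k,c_k,\tilde x_k,r_k)$. Call its output $(x_k,e_k)$, and set $v_k:=(e_k-x_k+c_k)/a_k$.

(3) If $k=K$, output $(x_K,v_K)$. Otherwise set $k\leftarrow k+1$ and go to step 1.

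**end**

By construction, $v_k\in T(x_k)$ for $k\ge1$. The next lemma adapts the potential argument of [11, Lemma 3.2].

**Lemma 3.2.** *The iterates satisfy*
$$\|A_Kv_K+x^*-x_0\|^2+\sum_{k=1}^K\frac{\|x_k-\tilde x_k\|^2}{t_k^2}\le D^2+\sum_{k=1}^K\frac{\|e_k\|^2}{t_k^2}. \tag{8}$$

*Proof.* Translate so that $x_0=0$. Put $w_k:=A_kv_k$, $\Delta_k:=w_k-w_{k-1}$ and $V_k:=\langle w_k,x_k\rangle+\frac12\|w_k\|^2$. The definitions give
$$\frac{A_kx_k-A_{k-1}x_{k-1}}{a_k}=\frac{e_k}{t_k}-w_k,\qquad x_k-\tilde x_k=e_k-t_k\Delta_k .$$
Taking the inner product of the first identity with $\Delta_k$ and expanding, we obtain
$$\langle w_k,x_k\rangle-\langle w_{k-1},x_{k-1}\rangle+\frac{A_kA_{k-1}}{a_k}\langle v_k-v_{k-1},x_k-x_{k-1}\rangle=\Big\langle\Delta_k,\frac{e_k}{t_k}-w_k\Big\rangle .$$
The third term on the left is nonnegative by monotonicity for $k\ge2$, and it vanishes for $k=1$. Hence
$$V_k-V_{k-1}\le\frac{\langle\Delta_k,e_k\rangle}{t_k}-\frac12\|\Delta_k\|^2=\frac{\|e_k\|^2-\|x_k-\tilde x_k\|^2}{2t_k^2}.$$
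Sum over $k$, using $V_0=0$. Finally, $\langle w_K,x_K-x^*\rangle\ge0$ gives $2V_K\ge\|w_K+x^*\|^2-D^2$. ∎

**Proposition 3.3.** *Let $\theta_K:=3(s+1)QK^{-(3s-1)/2}$, and suppose that*
$$K\ge384(s+1)\kappa\qquad\text{or}\qquad\theta_K\le3^{-s-2}. \tag{9}$$
*Then the method with parameter $K$ achieves* (2) *with $O(K\Phi(\theta_K))$ oracle calls.*

*Proof.* We have $r_k=(K/k)r_K$ and $r_K=DK^{-3/2}$. Since $s\ge1$ and $\omega(t)/t$ is nonincreasing,
$$a_k\omega(r_k)\le\lambda\omega(r_K),\qquad a_kLr_k^{s-1}\le\lambda Lr_K^{s-1}=\theta_K .$$
In the first case of (9), $\omega(r_K)\le\kappa\rho/D$, so $\lambda\omega(r_K)\le1/128$. Thus in either case Lemma 3.1 applies at every iteration, and $\|e_k\|\le r_k/3$.

Comparing $\sum_{i\le k}i^s$ with an integral gives $1/k\le t_k\le(s+1)/k$ and $A_K\ge3D/\rho$. The right side of (8) is therefore at most $10D^2/9$. It follows that $A_K\|v_K\|\le3D$, which proves (2). It also follows that
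$$\sum_{k=1}^K\frac{\|x_k-\tilde x_k\|^2}{r_k^2}\le\frac{10}9(s+1)^2K .$$
By strong monotonicity, the exact solution of the $k$th subproblem is within $r_k/3$ of $x_k$. Lemma 3.1 now bounds the total number of ball search iterations by $O(K)$. ∎

We can now prove the upper bound.

**Theorem 3.4.** *There is a deterministic method, depending on $s,L,D,\rho,x_0$ and $H$ but not on $\omega$, with the following property. If* (C.1)–(C.3) *hold and $Q\ge1$, it achieves* (2) *with*
$$O\big((K_*Q)^{2/(3s+1)}\big)$$
*oracle calls when $s>1$, and with $O(\sqrt{K_*Q}\,\log(2Q))$ oracle calls when $s=1$.*

*Proof.* Run the accelerated NPE method with $K=1,2,4,\dots$. Abandon a run if it exceeds the number of calls allowed by Proposition 3.3, a number that does not involve $\omega$. Stop when a run ends with $\|v_K\|\le\rho$. By Lemma 2.1, all steps are well defined whether or not (9) holds, and every completed run has $v_K\in T(x_K)$.

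Condition (9) holds for some power of two $K=O(K_*)$. For $s>1$,
$$K\Phi(\theta_K)=O\big(K+(KQ)^{2/(3s+1)}\big),$$
and for $s=1$ the same estimate holds with a factor $\log(2Q)$. These bounds grow geometrically along the runs. The result follows because $K_*\le Q^{2/(3s-1)}$ implies $K_*\le(K_*Q)^{2/(3s+1)}$. ∎

## 4. A matching lower bound.

This section has three subsections. The first constructs a Lipschitz monotone map made of $K$ convex chains of length $n$. The second smooths it on two different scales. The third hides its coordinates and proves the lower bound.

### 4.1. A chain of obstacle problems.

Fix $K,n\in\mathbb N$ and let $N:=K(n+1)$. Write a point of $\mathbb R^{N+1}$ as
$$x=(y_0,w_1,y_1,\dots,w_K,y_K),\qquad y_b\in\mathbb R,\quad w_b\in\mathbb R^n,$$
and number its coordinates $0,\dots,N$ in this order. Let $p(t):=\min\{t,1\}$ and $g(t):=t-p(t)$. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(t)=\min\{t,4\}$.

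For $y,y^+\in\mathbb R$ and $z,w\in\mathbb R^n$, with the convention $z_0=y$, define
$$q(y,z,y^+):=n\sum_{i=1}^n(z_{i-1}-z_i)^2+\tfrac12(z_n-y^+)^2+\psi(z_n+y^+),$$
$$f(y,w,y^+):=\min\{q(y,z,y^+):\ z_i\le\sqrt n\,w_i+1+i/n,\ \ i=1,\dots,n\}. \tag{10}$$
The minimum is attained because $q$ is strongly convex in $z$.

Next we define a map $\Gamma$ whose $w$-components are zero. If $K\ge2$, its $y$-components are
$$\Gamma_0=g(y_1)-20K,\qquad\Gamma_b=g(y_{b+1})-y_b+3p(y_b)\ \ (0<b<K),\qquad\Gamma_K=3p(y_K).$$
If $K=1$, they are $\Gamma_0=-20$ and $\Gamma_1=g(y_1)+3p(y_1)$, so that $\Gamma$ is the gradient of a convex function. Finally, set
$$F^0(x):=\nabla\Big[\sum_{b=1}^Kf(y_{b-1},w_b,y_b)\Big]+\Gamma(x).$$

The obstacles in (10) force a method to discover the coordinates of each $w_b$ one at a time. Whichever obstacles are active, $f$ retains curvature in $y-y^+$, and this curvature compensates for the failure of $\Gamma$ to be monotone.

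**Lemma 4.1.** *The map $F^0$ is well defined, monotone and $O(n^2)$-Lipschitz.*

*Proof.* The function $\tilde q(y,\zeta,y^+):=q(y,\sqrt n\,\zeta,y^+)$ is convex with a $12n^2$-Lipschitz gradient. We have $f=\min_{\xi\in Z}\tilde q(\cdot-\xi)$ for a closed convex set $Z$. Hence $f$ is convex and is touched from above at each point by a translate of $\tilde q$. So $f$ has a $12n^2$-Lipschitz gradient, equal to $\nabla\tilde q$ at the minimizer. Since $\Gamma$ is $O(1)$-Lipschitz, only monotonicity for $K\ge2$ remains to be shown.

By the Cauchy–Schwarz inequality,
$$n\sum_{i=1}^n(z_{i-1}-z_i)^2+\tfrac12(z_n-y^+)^2\ge(y-z_n)^2+\tfrac12(z_n-y^+)^2\ge\tfrac13(y-y^+)^2 .$$
A nonnegative quadratic form is convex, so $q-\frac13(y-y^+)^2$ is convex. By partial minimization, so is $f-\frac13(y-y^+)^2$.

Take two points $x,x'$. Let $h_b$ and $\eta_b$ be the corresponding differences of $y_b$ and $p(y_b)$, and put $d_b:=h_{b-1}-h_b$. Note that $\eta_bh_b\ge\eta_b^2$. The gradient term contributes at least $\frac23\sum_bd_b^2$ to $\langle F^0(x)-F^0(x'),x-x'\rangle$. The contribution of $\Gamma$ is
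$$\begin{aligned}h_0^2+\sum_{b=1}^K\big[(h_b-\eta_b-h_{b-1})h_{b-1}+3\eta_bh_b\big]&=\frac{h_0^2+h_K^2}2+\sum_{b=1}^K\Big[-\frac{d_b^2}2-d_b\eta_b+2\eta_bh_b\Big]\\&\ge-\frac58\sum_{b=1}^Kd_b^2 .\end{aligned}$$
Since $2/3>5/8$, the map $F^0$ is monotone. ∎

We say that a map has the *chain property of level $j$* on a set if, on that set,

- its components of index at most $j$ depend only on the coordinates of index at most $j$;
- each $w$-component of index greater than $j$ is zero;
- each $y_b$-component of index greater than $j$ equals $5y_b$.

Let $\mathbf e$ be the vector whose $y$-coordinates are $1$ and whose $w$-coordinates are $n^{-1/2}$. Then $\|\mathbf e\|^2=2K+1$.

**Lemma 4.2.** *The following statements hold.*

(a) *For $1\le j\le N$, $F^0$ has the chain property of level $j$ on the set where, among the coordinates of index at least $j$, each $y$-coordinate has modulus less than $1$ and each $w$-coordinate has modulus less than $n^{-3/2}/2$.*

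(b) *$\langle F^0(x),\mathbf e\rangle\le y_K-10K$ for every $x$.*

(c) *$F^0$ has a zero of norm at most $60K^{3/2}$. It is affine on the box around this zero with half-widths $1/2$ in the $y$-coordinates and $n^{-3/2}/4$ in the $w$-coordinates.*

*Proof.* (a) Consider one function $f(y,w,y^+)$, and suppose that $w_i,\dots,w_n$ and $y^+$ satisfy the stated bounds. The obstacles $o_l:=\sqrt n\,w_l+1+l/n$ then satisfy $1<o_i<\dots<o_n<5/2$. Every feasible $z$ has $z_n+y^+<4$, so on the feasible set
$$q=n\sum_{l=1}^n(z_{l-1}-z_l)^2+z_n^2+(y^+)^2 .$$
Minimize this quadratic without the constraints of index $l>i$. At the minimizer, each $z_l$ with $l>i$ lies between $0$ and $z_i$, so $z_l\le o_i<o_l$. The omitted constraints are therefore satisfied. Hence $f-(y^+)^2$ depends only on $y,w_1,\dots,w_i$.

If $y$ and all of $w$ also satisfy the bounds, the same argument removes all the constraints and gives $f=y^2/2+(y^+)^2$.

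Now let $y_b$ have index greater than $j$. Then $g(y_b)=0$ and $p(y_b)=y_b$. The $y_b$-component of $F^0$ is $2y_b+y_b-y_b+3y_b$ if $b<K$, and $2y_b+3y_b$ if $b=K$. The other two requirements follow from the formulas for $f$ just obtained.

(b) Shifting all arguments of $q$ by the same amount changes only the term $\psi$. So the derivative of each $f$ along $\mathbf e$ is $2\psi'(z_n+y^+)\le8$, where $z$ is the minimizer. Moreover,
$$\sum_{b=0}^K\Gamma_b=y_K+2\sum_{b=1}^Kp(y_b)-20K\le y_K-18K.$$

(c) Put $d:=y-y^+$. Where no obstacle is active and $z_n+y^+>4$, the minimizer in (10) interpolates linearly between $y$ and $z_n=(2y+y^+-4)/3$, and
$$\partial_yf=\frac{2d+8}3,\qquad\nabla_wf=0,\qquad\partial_{y^+}f=\frac{16-2d}3. \tag{11}$$
Set all $w$-coordinates equal to $40K/\sqrt n$. If $K=1$, take $(y_0,y_1)=(36,10)$. If $K\ge2$, determine $y_0$ and the differences $d_b=y_{b-1}-y_b$ by
$$d_K=25/2,\qquad d_b=15-d_{b+1}/2\ \ (b<K),\qquad y_0=20K+(d_1-5)/3 .$$
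In this case $|d_b-10|\le5/2$, so $7K\le y_b\le22K$ for all $b$.

In both cases, throughout the stated box, every $y_b$ exceeds $6$ and lies below every obstacle. Thus (11) applies and $p(y_b)=1$, so $F^0$ is affine on the box. Substitution shows that $F^0$ vanishes at its center, which has norm at most $60K^{3/2}$. ∎

### 4.2. Smoothing on two scales.

We smooth $F^0$ by repeated convolution, a device used for convex lower bounds in [2]. The nonsymmetric term $\Gamma$ involves only the $y$-coordinates, and these can be smoothed on a scale independent of $n$. Let
$$U_j:=\{x:\ |x_i|<n^{-3/2}/4\ \text{ for all } i\ge j\}.$$

**Proposition 4.3.** *There are a constant $C_0\ge1$, depending only on $s$, and a monotone map $F^1:\mathbb R^{N+1}\to\mathbb R^{N+1}$ such that*

(a) *$F^1$ satisfies* (C.2) *on the whole space with constant $C_0n^{(3s+1)/2}$;*

(b) *$F^1$ satisfies* (C.3) *with modulus $C_0\min\{1,t\}$, and it is a gradient if $K=1$;*

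(c) *$F^1$ has the chain property of level $j$ on $U_j$, for $1\le j\le N$;*

(d) *$F^1$ has a zero of norm at most $60K^{3/2}$, and $\|F^1\|\ge5\sqrt K$ on $U_N$.*

*Proof.* Let $\chi$ be the product of the densities $\tau_i^{-1}\cos^2(\pi t/(2\tau_i))$ on $[-\tau_i,\tau_i]$. Here $(m+1)\tau_i$ equals $1/2$ for the $y$-coordinates and $n^{-3/2}/4$ for the $w$-coordinates. Let $F^1$ be the convolution of $F^0$ with $m+1$ copies of $\chi$.

Averaging translates preserves monotonicity. Since $\chi$ is even, it also preserves affine maps. Thus Lemma 4.2 gives (c), the zero in (d), and $\langle F^1(x),\mathbf e\rangle\le y_K-10K$. On $U_N$ the last inequality implies $\|F^1(x)\|\ge9K/\sqrt{3K}\ge5\sqrt K$.

Under the density $\chi$, the variables $\partial_i\chi/\chi$ are independent, with mean zero and variance $\pi^2/\tau_i^2$. By the Cauchy–Schwarz inequality,
$$\|\partial_u\chi\|_{L^1}\le\pi\|u\|/\min_i\tau_i , \tag{12}$$
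a bound that does not depend on the dimension. Place one derivative on the Lipschitz map $F^0$ and each further derivative on a different copy of $\chi$. This gives
$$\|(F^1)^{(k)}\|=O\big(n^{2+3(k-1)/2}\big),\qquad1\le k\le m+2 .$$
For $s=1$, the case $k=1$ is (a). For $s>1$, the cases $k=m$ and $k=m+1$ bound the variation of $(F^1)^{(m)}$ over a distance $t$ by
$$O\big(n^{2+3(m-1)/2}\min\{1,n^{3/2}t\}\big)=O\big(n^{(3s+1)/2}t^{s-m}\big).$$

The convolution of a gradient is a gradient, so only $\Gamma$ contributes to the skew-symmetric part of $(F^1)'$. Applying (12) in the $y$-coordinates alone shows that the smoothed $\Gamma$ has first and second derivatives of norm $O(1)$. This proves (b). ∎

### 4.3. The lower bound.

A method may choose its queries and its output by arbitrary measurable rules with values in $\Omega$. We hide the coordinates of $F^1$ by the standard rotation argument; see, e.g., [8, 19].

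**Theorem 4.4.** *There are constants $c_1,C_1>0$, depending only on $s$, with the following property. Let $L,D,\rho>0$ satisfy $Q\ge C_1$, let $\omega$ be admissible in* (C.3)*, and let $x_0=0$. Consider methods that make fewer than $c_1(K_*Q)^{2/(3s+1)}$ oracle calls.*

(a) *Let $H=0$. In a space of dimension $O((K_*Q)^{2/(3s+1)})$, every such deterministic method fails to achieve* (2) *for some $F$ satisfying* (C.1)–(C.3).

(b) *Let $H=N_{\mathbb B(0,2D)}$. In a space of sufficiently large dimension, every such randomized method fails with probability at least $2/3$ for some $F$ satisfying* (C.1)–(C.3).

*Proof.* Let $\mathbb E=Y\oplus Y^\perp$, where both subspaces have dimension $d\ge2N+1$. Let $u_0,\dots,u_N$ be orthonormal, with $u_i\in Y$ when $i$ indexes a $y$-coordinate and $u_i\in Y^\perp$ otherwise. Let $V:\mathbb R^{N+1}\to\mathbb E$ have these columns. Put $r:=D/(60K^{3/2})$ and
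$$\hat F(x):=VF^1(V^*x)+5P_Y(x-VV^*x),\qquad F(x):=\frac\rho{\sqrt K}\,\hat F(x/r).$$
Then $F$ is monotone and has a zero $x^*$ of norm at most $D$. Enlarging $C_0$ to at least $5$ and setting $C_1:=60^sC_0$, we see that $F$ satisfies (C.2) provided
$$C_1K^{(3s-1)/2}n^{(3s+1)/2}\le Q. \tag{13}$$
Since $\omega(t)\ge\omega(r)\min\{1,t/r\}$ and $\omega(r)\ge\omega(DK^{-3/2})/60$, it satisfies (C.3) provided
$$K=1\qquad\text{or}\qquad3600\,C_0K\rho\le D\,\omega(DK^{-3/2}). \tag{14}$$

We now choose $K$ and $n$. Let $c:=\min\{1/C_1,1/(7200C_0)\}$ and $K:=\max\{1,\lfloor cK_*\rfloor\}$. If $K\ge2$ and $\kappa<\infty$, then $K\le c\kappa\le\kappa-1$. The minimality of $\kappa$ gives
$$D\,\omega(DK^{-3/2})\ge D\,\omega(D(\kappa-1)^{-3/2})>(\kappa-1)\rho\ge K\rho/(2c),$$
so (14) holds. In the other cases (14) is immediate. Condition (13) holds for $n=1$, and we take the largest $n$ for which it holds. Since $K\ge cK_*/2$,
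$$N=K(n+1)>(KQ/C_1)^{2/(3s+1)}\ge c_1(K_*Q)^{2/(3s+1)}$$
for a suitable $c_1$. It therefore suffices to defeat methods that make exactly $N-1$ calls.

By the chain property, on the open set $\{x:V^*x/r\in U_j\}$ the map $F$ coincides with a map $F_{[j]}$ that depends only on $u_0,\dots,u_j$. Explicitly, $F_{[j]}$ is given by the formula for $F$ with the later columns of $V$ replaced by zero.

Run the method, answering its $k$th call with $F_{[k]}$. Let $x_1,\dots,x_{N-1}$ be the queries and $x_N$ the output point. Then $x_k$ depends only on $u_0,\dots,u_{k-1}$ and on the random seed, if there is one. Suppose that
$$|\langle u_i,x_k\rangle|<rn^{-3/2}/4\qquad\text{whenever }1\le k\le i\le N. \tag{15}$$
Then $F=F_{[k]}$ near $x_k$, so this run is also the run of the method on $F$. Proposition 4.3(d) gives $\|F(x_N)\|\ge5\rho$.

For (a), take $d=2N+1$. Choose each $u_k$ in its subspace, orthogonal to $x_1,\dots,x_k$ and to $u_0,\dots,u_{k-1}$. Then (15) holds, and the method fails.

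For (b), choose the two orthonormal frames in $Y$ and $Y^\perp$ independently and uniformly. Condition on the seed and on $u_0,\dots,u_{k-1}$. For $i\ge k$, the vector $u_i$ is then uniform on the unit sphere of a subspace of dimension at least $d-N$. Hence $\langle u_i,x_k\rangle^2$ has expectation at most $4D^2/(d-N)$. By Markov's inequality and a union bound, (15) has probability at least $2/3$ when $d$ is large. By averaging, the same is true for some fixed $V$.

It remains to account for the normal cone. Any $v\in T(x_N)$ has the form $F(x_N)+\nu x_N$, where $\nu\ge0$ and $\nu=0$ unless $\|x_N\|=2D$. Monotonicity gives
$$2\nu D^2\le\langle v,x_N-x^*\rangle\le3D\|v\|.$$
Thus $\nu\|x_N\|\le3\|v\|$, and so $4\|v\|\ge\|F(x_N)\|\ge5\rho$. ∎

## 5. Final remarks.

Let $\phi(x,y)$ be convex-concave and twice continuously differentiable, and let $F=(\nabla_x\phi,-\nabla_y\phi)$. Then (C.3) is a condition on the mixed block $\nabla^2_{xy}\phi$ alone. Suppose that a saddle point exists. If $\nabla\phi$ and $\nabla^2_{xy}\phi$ are Lipschitz, Theorem 3.4 gives a residual $\rho$ after $O(\rho^{-7/10}\log(1/\rho))$ oracle calls, with a constant depending on the problem data. If $\nabla^2\phi$ is Lipschitz and the coupling is bilinear, it gives $O(Q^{2/7})$ calls, whatever the norm of the coupling. The operators of section 4 are general monotone maps, so we do not claim that (4) is a lower bound for saddle problems.

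Our bounds count oracle calls and assume that the model problems are solved exactly. For $s\le2$ these are affine monotone inclusions involving $H$, like the subproblems of [14], with at most three additional ball constraints. For $s>2$ they are polynomial inclusions that need not be monotone, and we make no claim about their arithmetic cost.
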